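# Is There Always a Right Tuning Parameter? A $k^{-3/16}$ Law for Weighted Kaplan–Meier and Nelson–Aalen Tail Index Estimators

Claude

*Autonomous unpublished manuscript*

The weighted Kaplan–Meier and Nelson–Aalen estimators of the tail index of right-censored Pareto-type data depend on a free parameter $\beta\ge1$. We ask whether some value of $\beta$ returns the true index. With $k$ upper order statistics, we prove that the probability that none does is of exact order $k^{-3/16}$, under weak and strong censoring alike. When $\beta$ is restricted to $[1,B]$ with $B=o(k)$ and the bias is negligible, we obtain an asymptotic equivalent of this probability which involves no unknown parameter. The range of estimates produced by a sensitivity analysis is therefore a confidence interval of known asymptotic level, about one in six for $B=2$. We also find the limit law of the largest standardized error that a data-driven choice of $\beta$ can cause. The number $3/16$ is the persistence exponent of Gaussian power series.

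**Keywords:** Extreme value index; Persistence probability; Random censoring; Sensitivity analysis.

**AMS 2020 Subject Classification:** 62G32; 62N02; 60G15; 60F17.

## 1. Introduction

Large insurance losses and long survival times are often recorded only up to a random limit. Let $(X_j,C_j)$, $1\le j\le n$, be independent copies of a pair of independent positive random variables (rv's) with continuous distribution functions $F$ and $G$. We observe $Z_j:=\min(X_j,C_j)$ and $\delta_j:=\mathbb I_{\{X_j\le C_j\}}$. The tails $\overline F$ and $\overline G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$, and the target is $\gamma_1$. Put
$$\overline H:=\overline F\,\overline G,\qquad p:=\frac{\gamma_2}{\gamma_1+\gamma_2},\qquad \gamma:=p\gamma_1 .$$
Write $Z_{1:n}\le\dots\le Z_{n:n}$ for the order statistics and $\delta_{[j:n]}$ for their concomitants. Let $k=k_n\to\infty$ with $k/n\to0$, and set $\widehat p_k:=k^{-1}\sum_{i=1}^k\delta_{[n-i+1:n]}$.

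Beirlant et al. (2007) and Einmahl et al. (2008) estimated $\gamma_1$ by dividing Hill's statistic by $\widehat p_k$. We denote this ratio by $\widehat\gamma^{(EFG)}_{1,k}$. Worms and Worms (2014) used a Kaplan–Meier integral instead, and Meraghni et al. (2025) a Nelson–Aalen integral. The Gaussian theory of these integrals requires $p>1/2$; see also Beirlant et al. (2019). To reach every $p\in(0,1)$, Necir et al. (2025) introduced
$$\widehat\gamma^{(\bullet)}_{1,k}(\beta):=\Big(\frac{\beta}{\widehat p_k}\Big)^2\sum_{i=1}^k\frac{\delta_{[n-i+1:n]}}{i}\big(s_i^{(\bullet)}\big)^{\beta/\widehat p_k}\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},\tag{1.1}$$
where $s_i^{(\bullet)}$ is one of
$$s_i^{(NA)}:=\prod_{j=i+1}^k\exp\Big(-\frac{\delta_{[n-j+1:n]}}{j}\Big),\qquad s_i^{(KM)}:=\prod_{j=i+1}^k\Big(1-\frac{\delta_{[n-j+1:n]}}{j}\Big).$$
We call these the *left versions*. Starting the products at $j=i$, as in the numerical work of Necir et al. (2026), gives the *right versions*. Our results hold for all four. The estimator is set to zero if $\widehat p_k=0$.

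Necir et al. (2025) obtain a normal limit with variance $\gamma_1^2\beta^2/(p(2\beta-1))$ for each fixed $\beta>1$, and Necir et al. (2026) do so for a truncated variant. Both papers compare several values of $\beta$ between $1$ and $2$. A practitioner who varies $\beta$ on one sample obtains the interval
$$\mathcal R_n(B):=\big\{\widehat\gamma^{(\bullet)}_{1,k}(\beta):\ 1\le\beta\le B\big\},$$
where $B=\infty$ means that all $\beta\ge1$ are allowed. *How likely is it that this interval misses $\gamma_1$, so that no choice of the tuning parameter is right?* A limit theorem for fixed $\beta$ cannot answer this. We show that
$$\mathbf P\big(\widehat\gamma^{(\bullet)}_{1,k}(\beta)\ne\gamma_1\ \text{ for every }\beta\ge1\big)\asymp k^{-3/16}.$$

Reporting a range of estimates over specifications was advocated by Leamer (1983), and Kuchibhotla et al. (2024) calibrate the range of independent estimates. The closest mathematical work concerns random polynomials. Let $Y$ be the smooth centred stationary Gaussian process with
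$$\mathbf E[Y(s)Y(t)]=\frac1{\cosh((t-s)/2)},\tag{1.2}$$
and put $\Pi(T):=\mathbf P(Y\text{ has no zero in }[0,T])$. This process is the Gaussian power series $\sum_jg_jx^j$, standardized and evaluated at $x=\tanh(t/2)$. Dembo et al. (2002) showed that $\Pi$ governs the probability that a random polynomial has no real root. The zeros of $Y$ form a Pfaffian process (Matsumoto and Shirai, 2013), and Poplavskyi and Schehr (2018) identified the decay rate of $\Pi$. FitzGerald et al. (2022) proved the expansion of $\log\Pi$ through its constant term: there is $\kappa\in(0,\infty)$ such that
$$\Pi(T)=(\kappa+o(1))\,e^{-3T/16},\qquad T\to\infty.\tag{1.3}$$

We use (1.3), and we take from Dembo et al. (2002) the idea of reaching $Y$ by strong approximation. Two further steps are needed.

- The estimator (1.1) is nonlinear and has a random exponent. It must be linearized for all $\beta$ up to order $k$.
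- The transfer results known to us (Dembo et al., 2002; Dembo and Mukherjee, 2015; Ghosal and Mukherjee, 2024) determine the exponent only, leaving a factor $k^{o(1)}$ even for linear statistics. We remove this factor by showing that $Y$, conditioned to stay positive, has a bounded mean, and by resampling the block on which the approximation is worst.

Section 2 states the results and Section 3 gives some numerical values. The proofs are in Section 4, and rest on two propositions placed in Appendix A.

## 2. Main results

For large $\beta$, the estimator essentially uses the $k/\beta$ observations just above the threshold. We therefore state the second-order assumption in terms of hazard rates. Suppose that $F$ and $G$ are absolutely continuous near infinity, with
$$\frac{xF'(x)}{\overline F(x)}=\frac{1+b_1(x)}{\gamma_1},\qquad \frac{xG'(x)}{\overline G(x)}=\frac{1+b_2(x)}{\gamma_2}.$$
With $z_n$ defined by $\overline H(z_n)=2k/n$, we assume that
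$$\lambda_n:=\sqrt k\,\sup_{x\ge z_n}\big(|b_1(x)|+|b_2(x)|\big)=O(1).\tag{2.1}$$
For the Burr and Fréchet models this is the usual bounded-bias condition on both tails. The standardized error is
$$D_n(\beta):=\frac{\sqrt{(2\beta-1)\,k\,\widehat p_k}}{\beta}\left(\frac{\widehat\gamma^{(\bullet)}_{1,k}(\beta)}{\gamma_1}-1\right).$$
We write $t_\beta:=\log(2\beta-1)$ and $\eta:=1/150$. The letters $c$ and $K$ denote positive constants which depend only on $p$ and $\sup_n\lambda_n$ and may change from line to line. All statements are for $n$ large enough.

**Theorem 2.1.** *Assume (2.1). On an enlarged probability space there are, for each $n$, a process $Y$ with law (1.2), an event $\Omega_n$ with $\mathbf P(\Omega_n^c)\le e^{-k/4}$, and a rv $M_n\ge1$ with $\mathbf P(M_n>x)\le K\exp(-cx^\eta)$, such that on $\Omega_n$*
$$|D_n(\beta)-Y(t_\beta)|\le K\big\{(\beta/k)^{1/10}+\lambda_n\beta^{-1/2}\big\}\qquad\text{for all }1\le\beta\le k/M_n .\tag{2.2}$$

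The next theorem answers our question.

**Theorem 2.2.** *Assume (2.1), and let $p\in(0,1)$ be arbitrary.*

*(i) Uniformly over $1\le B\le k$,*
$$\mathbf P\big(\gamma_1\notin\mathcal R_n(B)\big)=\Pi(t_B)\Big\{1+O\big((B/k)^{1/10}+\lambda_n\big)\Big\}.$$
*In particular, if $\lambda_n\to0$, $B\to\infty$ and $B/k\to0$, this probability is equivalent to $\kappa\,(2B)^{-3/16}$.*

*(ii) For all $1\le B\le\infty$,*
$$c\,\min(B,k)^{-3/16}\le\mathbf P\big(\gamma_1\notin\mathcal R_n(B)\big)\le K\min(B,k)^{-3/16}.$$

Theorem 2.2 concerns the most favourable $\beta$. Our last result concerns the least favourable one.

**Theorem 2.3.** *Assume (2.1), and let $B\to\infty$ with $B/k\to0$. Then, for every real $x$,*
$$\mathbf P\Big(\sup_{1\le\beta\le B}D_n^2(\beta)\le2\log\frac{t_B}{2\pi}+x\Big)\to\exp\big(-e^{-x/2}\big).$$

**Remark 2.1.** When $\widehat p_k>0$ and $\beta\to\infty$, the left versions tend to infinity and the right versions tend to zero. For $B=\infty$, a miss therefore means that every $\beta$ overestimates $\gamma_1$ in the first case, and that every $\beta$ underestimates it in the second. The order $k^{-3/16}$ is the same.

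**Remark 2.2.** Theorem 2.1 shows that $D_n(\beta_n)$ is asymptotically standard normal whenever $1\le\beta_n=o(k)$ and $\lambda_n^2/\beta_n\to0$. By stationarity of $Y$, it also gives, for $B=o(k)$,
$$\sup_{1\le\beta\le B}|\widehat\gamma^{(\bullet)}_{1,k}(\beta)-\gamma_1|=O_{\mathbf P}\big(\sqrt{B/k}\big).$$

**Remark 2.3.** In the setting of Theorem 2.3, let $\widehat\beta\in[1,B]$ be chosen from the data by any rule. Solving
$$D_n^2(\widehat\beta)\le2\log\frac{t_B}{2\pi}-2\log\log\frac1{1-\alpha}$$
for $\gamma_1$ gives a confidence interval of asymptotic level at least $1-\alpha$.

**Remark 2.4.** Necir et al. (2025, Proposition 6.7) state that the Kaplan–Meier and Nelson–Aalen survival estimators have ratio $1+O_{\mathbf P}(n^{-1})$ up to $Z_{n:n}$. This fails when $Z_{n:n}$ is uncensored, since the ratio there is zero. We use inequality (4.3) below instead.

## 3. Numerical illustration

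The values in this section are computed from the limit laws. Let $B$ be fixed and $\lambda_n\to0$. By Theorem 2.2, the coverage probability of $\mathcal R_n(B)$ tends to $1-\Pi(t_B)$. This is at least the probability that $Y(0)$ and $Y(t_B)$ have opposite signs. It is at most the expected number of zeros of $Y$, which is given by Rice's formula. Hence
$$\frac1\pi\arcsin\Big(1-\frac1B\Big)\le1-\Pi(t_B)\le\frac{\log(2B-1)}{2\pi}.$$

For comparison, one may vary the threshold and take the interval spanned by $\widehat\gamma^{(EFG)}_{1,j}$, $k/B\le j\le k$. The sign of $\widehat\gamma^{(EFG)}_{1,j}-\gamma_1$ is that of $S_k-S_{k-j}$, in the notation of (4.6). Lévy's arcsine law then gives the limiting coverage $(2/\pi)\arccos B^{-1/2}$.

| $B$ | Coverage when $\beta$ varies | Coverage when the threshold varies |
|---|---|---|
| 1.5 | between 0.108 and 0.111 | 0.392 |
| 2 | between 0.166 and 0.175 | 0.500 |
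| 5 | between 0.295 and 0.350 | 0.705 |
| 10 | between 0.356 and 0.469 | 0.795 |

In about five large samples out of six, all the estimates with $1\le\beta\le2$ lie on the same side of $\gamma_1$. As $B$ grows, the probability of a miss decays like $B^{-3/16}$ when $\beta$ varies and like $B^{-1/2}$ when the threshold varies.

## 4. Proofs

Put $\varepsilon:=\lambda_n/\sqrt k$. We may assume that $\varepsilon<\min(1/4,p,1-p)$.

### 4.1. Proof of Theorem 2.1

**Representation.** We number the exceedances upwards from the threshold. For $1\le m\le k$, set
$$i_m:=k+1-m,\qquad \xi_m:=\frac{i_m}{\gamma}\log\frac{Z_{n-k+m:n}}{Z_{n-k+m-1:n}},\qquad d_m:=\frac{\delta_{[n-k+m:n]}}{p}.$$
By Rényi's representation, the rv's
$$E_m:=i_m\log\frac{\overline H(Z_{n-k+m-1:n})}{\overline H(Z_{n-k+m:n})}$$
are independent standard exponentials. As in Einmahl et al. (2008), we may write $\delta_{[n-k+m:n]}=\mathbb I_{\{U_m\le p(Z_{n-k+m:n})\}}$. Here $p(z):=\mathbf P(\delta=1\mid Z=z)$, and the $U_m$ are independent uniform rv's, independent of the $Z$'s.

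Let $\Omega_n:=\{Z_{n-k:n}\ge z_n\}$. Chernoff's bound gives $\mathbf P(\Omega_n^c)\le e^{-k/4}$. With $b:=pb_1+(1-p)b_2$, we have $zH'(z)/\overline H(z)=(1+b(z))/\gamma$ and $p(z)=p(1+b_1(z))/(1+b(z))$. Hence, on $\Omega_n$,
$$|\xi_m-E_m|\le2\varepsilon E_m,\qquad \mathbb I_{\{U_m\le p-\varepsilon\}}\le pd_m\le\mathbb I_{\{U_m\le p+\varepsilon\}}.\tag{4.1}$$
We call any array $(\xi_m,d_m)_{m\le k}$ with $d_m\in\{0,1/p\}$ that satisfies (4.1) *admissible for $(E,U)$*. We shall prove (2.2) for all admissible arrays at once, as this is needed in Section 4.2.

Given an array, put $\bar d:=k^{-1}\sum_m d_m$ and
$$a_m:=\beta/i_m,\qquad x_m:=a_md_m/\bar d,\qquad y_m:=a_m\xi_m/\bar d .$$
Let $A_m$, $P_m$ and $Q_m$ be the partial sums of $(a_m)$, $(x_m)$ and $(y_m)$, respectively. Let $w_m$ be the weight $(s^{(\bullet)}_{i_m})^{\beta/(p\bar d)}$, computed from the indicators $pd_1,\dots,pd_k$. Define
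$$\Psi(\beta):=\sum_{m=1}^kx_mw_mQ_m .\tag{4.2}$$
This is nondecreasing in each $\xi_m$. For the observed array, $p\bar d=\widehat p_k$ and $\Psi(\beta)=\widehat\gamma^{(\bullet)}_{1,k}(\beta)/\gamma_1$.

All four versions satisfy
$$\Big(1-\frac{2a_m}{p\bar d}\Big)e^{-P_{m-1}}\le w_m\le e^{-P_{m-1}}.\tag{4.3}$$
Indeed, the left Nelson–Aalen weight equals $e^{-P_{m-1}}$. Since $0\le\sum_{j>i}\{-\log(1-1/j)-1/j\}\le1/i$, passing to Kaplan–Meier multiplies it by a factor between $(1-a_m/(p\bar d))_+$ and $1$. Passing to a right version does the same.

**Coupling.** Extend $(E_m,U_m)$ to an infinite independent sequence. The rv's $e_m^0:=E_m-p^{-1}\mathbb I_{\{U_m\le p\}}$ are centred, with variance $1/p$ and an exponential moment. By Komlós et al. (1976), any $r$ consecutive terms $\sqrt p\,e_m^0$ can be coupled with a Wiener process so that the maximal error of their partial sums exceeds $K\log r+x$ with probability at most $Ke^{-cx}$.

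We apply this independently on each block $I_j:=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$, and join the pieces into one Wiener process $W$. The blocks, together with their increments of $W$, are independent.

Let $R_j$ be the smallest number at least $1$ for which, with $\rho_j:=R_j2^{\eta j/2}$, the following hold for all $\{l+1,\dots,m\}\subset I_j$:

- The sums over $l<i\le m$ of $E_i-1$ and of $\mathbb I_{\{U_i\le p\pm\varepsilon\}}-(p\pm\varepsilon)$ are at most $\rho_j\sqrt{m-l}$ in absolute value.
- We have $\big|\sqrt p\sum_{l<i\le m}e_i^0-W(m)+W(l)\big|\le\rho_j$, and the oscillation of $W$ on $[m-1,m]$ is at most $\rho_j$.
- We have $\sum_{i\in I_j}\big(\varepsilon E_i+\mathbb I_{\{|U_i-p|\le\varepsilon\}}\big)\le6\varepsilon2^j+\rho_j$.

For a fixed value $\rho_j=\rho\ge1$, one of these fails with probability at most $K2^{Kj}e^{-c\rho}$. For the first two items this follows from Bernstein's inequality, the coupling and a union bound. For the third it follows from Markov's inequality, since $\mathbf E\exp(\varepsilon E_i+\mathbb I_{\{|U_i-p|\le\varepsilon\}})\le e^{6\varepsilon}$. Therefore, uniformly in $j$ and $n$,
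$$\mathbf P(R_j>r)\le Ke^{-cr}.\tag{4.4}$$

For a large constant $K_0$, define
$$\Xi:=K_0\max_{2^j\le k}R_j2^{-\eta j/2},\qquad M_n:=\Xi^{1/\eta}.$$
The tail bound for $M_n$ follows from (4.4). Note that $\rho_j\le\Xi2^{\eta j}/K_0$ and $\varepsilon(m-l)\le\lambda_n\sqrt{m-l}$. Summing over blocks, we find that every admissible array satisfies, for $0\le l<m\le k$,
$$\Big|\sum_{l<i\le m}(\xi_i-1)\Big|+\Big|\sum_{l<i\le m}(d_i-1)\Big|\le\Xi\,m^\eta\sqrt{m-l}.\tag{4.5}$$
In the same way, $S_m:=\sum_{i\le m}(\xi_i-d_i)$ satisfies
$$\sup_{m-1\le x\le m}|\sqrt p\,S_m-W(x)|\le\Xi\,m^\eta+K\varepsilon m .\tag{4.6}$$

**The Gaussian process.** Let $N:=k/\beta$. Let $\nu_\beta$ be the probability measure on $(0,k]$ with survival function $(1-x/k)^{\beta-1}$ for $0\le x<k$. Its mean is $N$. Set
$$Y(t_\beta):=\sqrt{\frac{2\beta-1}{k}}\int W\,d\nu_\beta=\sqrt{\frac{2\beta-1}{k}}\int_0^k\Big(1-\frac xk\Big)^{\beta-1}dW(x).\tag{4.7}$$
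Its covariance is $\sqrt{(2\beta-1)(2\beta'-1)}/(\beta+\beta'-1)$, which is (1.2).

Suppose that $N\ge M_n$. If $K_0$ is large enough, Proposition 5.1 applies and gives
$$\sqrt{\bar d}\,N(\Psi(\beta)-1)=\int S_{\lceil x\rceil}\,\nu_\beta(dx)+O(N^{2/5}).$$
By (4.6) and Jensen's inequality, $\sqrt p$ times this integral differs from $\int W\,d\nu_\beta$ by at most $K(N^{2\eta}+\varepsilon N)$. Multiplying the last display by $\sqrt{p(2\beta-1)/k}\le\sqrt{2/N}$ gives (2.2). $\square$

### 4.2. Proof of Theorem 2.2

Put $f_T(t):=e^{-t/10}+e^{-(T-t)/10}$. For $1\le\beta\le B$,
$$(\beta/B)^{1/10}+\beta^{-1/2}\le Kf_{t_B}(t_\beta).\tag{4.8}$$
Choose $K_1$ so that the right side of (2.2) is smaller than $K_1\{(\beta/k)^{1/10}+\beta^{-1/2}\}$, and define
$$\mathcal D^\pm:=\Big\{\pm Y(t_\beta)>-K_1\big((\beta/k)^{1/10}+\beta^{-1/2}\big)\ \text{ for all }1\le\beta\le k/M_n\Big\}.$$
The condition is void when $M_n>k$.

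**Step 1: a poor coupling does not increase the order.** We show that
$$\mathbf P(\mathcal D^\pm)\le Kk^{-3/16}.\tag{4.9}$$
The two signs are treated alike, and we take the upper one.

Let $J$ be the first index attaining the maximum in the definition of $\Xi$. Since $R_0\ge1$, we have $R_J\ge2^{\eta J/2}$. Fix integers $j\ge0$ and $r\ge2^{\eta j/2}$, and let
$$\mathcal D_{j,r}:=\mathcal D^+\cap\{J=j,\ \lceil R_j\rceil=r\}.$$
Put $v:=2+2/\eta$. On $\mathcal D_{j,r}$ we have $M_n\le(K_0r)^{1/\eta}$, and the oscillation of $W$ over the $j$th block is at most $2^j\rho_j\le r^v$.

Replace the increments of $W$ over that block by those of a new independent Wiener process. Call the result $W'$, and define $Y'$ from it by (4.7). Then $W'$ is a Wiener process independent of $R_j$.

Let $\mathcal O$ be the event that the new piece stays within $3\cdot2^{j/2}$ of its starting point. It is independent of $\mathcal D_{j,r}$ and has probability at least $1/2$. On $\mathcal D_{j,r}\cap\mathcal O$ we have $\sup|W-W'|\le4r^v$, so that
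$$|Y(t_\beta)-Y'(t_\beta)|\le6r^v\sqrt{\beta/k}.$$

Set $B_r:=k/(36K_0^{1/\eta}r^{2v})$, which is at most $k/M_n$ on $\mathcal D_{j,r}$. Suppose that $B_r\ge1$, and put $T:=t_{B_r}$. By (4.8), the event $\mathcal D_{j,r}\cap\mathcal O$ implies that $Y'>-Kf_T$ on $[0,T]$, with $K$ free of $j$ and $r$. Independence, (4.4), Proposition 5.2 and (1.3) now give
$$\mathbf P(\mathcal D_{j,r})\le2\,\mathbf P(\lceil R_j\rceil=r)\,\mathbf P\big(Y'>-Kf_T\text{ on }[0,T]\big)\le Ke^{-cr}B_r^{-3/16}.$$
If $B_r<1$, the final bound follows from (4.4) alone. Summing over $j\le(2/\eta)\log_2r$ and then over $r\ge1$ proves (4.9).

**Step 2: the case $B\le k$.** The estimator is continuous in $\beta$. Thus $\{\gamma_1\notin\mathcal R_n(B)\}$ is the disjoint union of the two events
$$\mathcal A^\pm:=\big\{\pm(\widehat\gamma^{(\bullet)}_{1,k}(\beta)-\gamma_1)>0\ \text{ for all }1\le\beta\le B\big\}.$$
Let $T:=t_B$. On $\Omega_n\cap\{M_n\le k/B\}$, (2.2) and (4.8) give $|D_n(\beta)-Y(t_\beta)|\le sf_T(t_\beta)$ on $[1,B]$, where
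$$s:=K\{(B/k)^{1/10}+\lambda_n\}$$
is bounded. On $\Omega_n\cap\{M_n>k/B\}$, each of the events $\mathcal A^\pm$ and $\{\pm Y>0\text{ on }[0,T]\}$ implies $\mathcal D^\pm$. By (4.9) and the symmetry of $Y$,
$$\mathbf P(Y>sf_T\text{ on }[0,T])-Kk^{-3/16}\le\mathbf P(\mathcal A^\pm)\le\mathbf P(Y>-sf_T\text{ on }[0,T])+Kk^{-3/16}.$$

By Proposition 5.2, both Gaussian probabilities equal $\frac12\Pi(T)e^{O(s)}$. By (1.3), $k^{-3/16}\le K(B/k)^{3/16}\Pi(T)$. This proves (i). It also proves the upper bound in (ii), because the probability of a miss decreases with $B$. Finally, it proves the lower bound in (ii) for $B\le k/L$, where $L$ is a sufficiently large constant.

**Step 3: the lower bound for $B=\infty$.** By monotonicity, this is the only case left. We start from samples with a miss on $[1,k/L]$ and alter finitely many spacings.

Let $\mathcal S^\pm$ be the set of values of $(E_m,U_m)_{m\le k}$ for which every admissible array satisfies both (4.5) with $\Xi=L^\eta$ and $\pm(\Psi-1)>0$ on $[1,k/L]$. Take $B=k/L$ in Step 2. Since (2.2) was proved for all admissible arrays, the event $\{\pm Y>sf_T\text{ on }[0,T],\ M_n\le L\}$ implies that $(E,U)\in\mathcal S^\pm$. Hence, for $L$ large enough,
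$$\mathbf P\big((E,U)\in\mathcal S^\pm\big)\ge c(k/L)^{-3/16}-Kk^{-3/16}\ge k^{-3/16}.\tag{4.10}$$

*Left versions.* The first uncensored exceedance has weight $w_m=1$. Keeping only its term in (4.2) gives $\Psi(\beta)\ge p\xi_1/L^2$ for all $\beta\ge k/L$.

Put $\ell:=2L^2/p$. Consider the event that $E_1>\ell$ and that $(E,U)$, with $E_1$ replaced by $E_1-\ell$, belongs to $\mathcal S^+$. By lack of memory and (4.10), its probability is at least $e^{-\ell}k^{-3/16}$.

Suppose that this event and $\Omega_n$ occur. Lowering the observed $\xi_1$ to $(1-2\varepsilon)(E_1-\ell)$ gives an array admissible for that point of $\mathcal S^+$. By monotonicity in $\xi_1$, the observed $\Psi$ exceeds $1$ on $[1,k/L]$. It also exceeds $1$ on $[k/L,\infty)$, because $\xi_1>\ell/2$.

*Right versions.* Here $w_j\le e^{-P_j}$, and $x_j>0$ implies $P_j\ge1/N$. Therefore
$$\sum_{j\ge m}x_jw_j\le e^{-1/(2N)}\sum_{j\ge m}x_je^{-P_j/2}\le2e^{-1/(2N)}e^{-P_{m-1}/2}.$$
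For an array admissible for a point of $\mathcal S^-$, we have $\bar d\ge1/2$ and so $y_m\le2m\xi_m/N$. Since $N^{-1}e^{-1/(2N)}$ is bounded,
$$\sup_{\beta\ge k/L}\Psi(\beta)\le K\sum_{m=1}^km\,\xi_m\exp\Big(-\frac p{2L}\sum_{j<m}d_j\Big).$$
By (4.5) with $\Xi=L^\eta$, the terms are dominated by a summable sequence that does not depend on $k$. Hence there are constants $m_0$ and $\theta\in(0,1)$ such that multiplying $\xi_1,\dots,\xi_{m_0}$ by $\theta$ makes the right side smaller than $1$. This change preserves $\Psi<1$ on $[1,k/L]$.

Consider now the event that $(E,U)$, with $E_1,\dots,E_{m_0}$ divided by $\theta$, belongs to $\mathcal S^-$. The density of $E_m/\theta$ is at least $\theta$ times that of $E_m$, so this event has probability at least $\theta^{m_0}k^{-3/16}$. On its intersection with $\Omega_n$, dividing the observed $\xi_1,\dots,\xi_{m_0}$ by $\theta$ gives an array admissible for that point of $\mathcal S^-$. The observed $\Psi$ is then smaller than $1$ on $[1,\infty)$.

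Since $\mathbf P(\Omega_n^c)\le e^{-k/4}$, the lower bound follows for all four versions. $\square$

### 4.3. Proof of Theorem 2.3

The covariance of $Y$ equals $1-t^2/8+o(t^2)$ at the origin and decays exponentially. The classical theorem on the joint maximum and minimum of a stationary Gaussian process (Leadbetter et al., 1983, Chapters 8 and 11) gives
$$\mathbf P\Big(\max_{[0,T]}Y^2\le2\log\frac T{2\pi}+x\Big)\to\exp(-e^{-x/2}),\qquad T\to\infty .$$

Take $T=t_B$. With probability tending to one, $\Omega_n$ occurs and $M_n\le k/B$. In that case $|D_n(\beta)-Y(t_\beta)|\le Kf_T(t_\beta)$ on $[1,B]$.

For $t_\beta\in[\sqrt T,T-\sqrt T]$, this error is at most $Ke^{-\sqrt T/10}$. The supremum of $D_n^2$ over this part therefore has the stated limit law. On the two remaining intervals the error is bounded, and the maximum of $Y^2$ is $(1+o_{\mathbf P}(1))\log T$. They do not affect the limit. $\square$

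## Conclusion

- The probability that no tuning parameter returns the true tail index is of exact order $k^{-3/16}$. This order does not depend on the censoring proportion, on the survival estimator used, or on the convention at its jumps.
- When the bias is negligible, the range of estimates over $1\le\beta\le B$ has the parameter-free asymptotic coverage $1-\Pi(\log(2B-1))$. For the ranges used in practice, this coverage is low.
- Choosing $\beta\in[1,B]$ from the data can be accounted for by a critical value of order $\sqrt{2\log\log B}$.
- Condition (2.1) asks for densities and for a rate on both tails, which is more than Necir et al. (2025) assume for fixed $\beta$. We have not shown that $k^{3/16}\,\mathbf P(\gamma_1\notin\mathcal R_n(\infty))$ converges.

## References

Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 236–251.

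Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes* 10, 151–174.

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. *J. Statist. Plann. Inference* 202, 31–56.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Dembo, A. and Mukherjee, S. (2015). No zero-crossings for random polynomials and the heat equation. *Ann. Probab.* 43, 85–118.

Dembo, A., Poonen, B., Shao, Q.-M. and Zeitouni, O. (2002). Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* 15, 857–892.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* 14, 207–227.

FitzGerald, W., Tribe, R. and Zaboronski, O. (2022). Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.* 50, 2409–2474.

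Ghosal, P. and Mukherjee, S. (2024). Universality of persistence of random polynomials. Preprint.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34, 33–58.

Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* 86, 586–622.

Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

Leamer, E.E. (1983). Let's take the con out of econometrics. *Amer. Econ. Rev.* 73, 31–43.

Matsumoto, S. and Shirai, T. (2013). Correlation functions for zeros of a Gaussian power series and Pfaffians. *Electron. J. Probab.* 18, no. 85.

Meraghni, D., Necir, A. and Soltane, L. (2025). Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. *Sankhya A.*

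Necir, A., Guesmia, N.E. and Meraghni, D. (2025). Weighted estimation of the tail index under right censorship: a unified approach based on Kaplan-Meier and Nelson-Aalen integrals. arXiv:2508.09289.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Pitt, L.D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10, 496–499.

Poplavskyi, M. and Schehr, G. (2018). Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.* 121, 150601.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes* 17, 337–358.

## 5. Appendix A

The first proposition is deterministic and uses the notation of Section 4.1.

**Proposition 5.1.** *There are constants $N_0$ and $K$, depending only on $p$, with the following property. Let $\beta\ge1$ and $N=k/\beta\ge N_0$. If an array with $\xi_m\ge0$ and $d_m\in\{0,1/p\}$ satisfies (4.5) with $1\le\Xi\le N^\eta$, then*
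$$\Big|\sqrt{\bar d}\,N(\Psi(\beta)-1)-\int S_{\lceil x\rceil}\,\nu_\beta(dx)\Big|\le KN^{2/5}.$$

*Proof.* By (4.5), $|\bar d-1|\le\Xi k^{\eta-1/2}\le N^{2\eta-1/2}$. Hence $x_m\le Ka_m$. Since $(m-l)k^{\eta-1/2}\le m^\eta\sqrt{m-l}$, the array $(\xi_m/\bar d,d_m/\bar d)$ satisfies (4.5) with $K\Xi$ in place of $\Xi$.

We have $i_j/k\ge(m+1-j)/m$ for $j\le m$. This, and comparison of harmonic sums with logarithms, gives
$$\frac1N\le a_m\le\frac{\min(m,\,e^{1+A_{m-1}})}{N},\qquad A_m\le\frac{m(1+\log m)}N,\qquad e^{-A_m}\le\Big(\frac{i_m}k\Big)^\beta\le e^{-A_{m-1}}.\tag{5.1}$$

Let $m_*$ be the first index with $A_{m_*}\ge\frac23\log N$. It exists because $A_k\ge\log k$. We have $N/2\le m_*\le N\log N$, and $a_m\le eN^{-1/3}$ for $m\le m_*$. Put $\omega:=N^{3\eta}=N^{1/50}$, so that $\Xi m^\eta\le\omega$ for $m\le m_*$.

*Step 1: increments before $m_*$.* Let $l<m\le m_*$ with $A_m-A_l\le2$. The sequence $(a_j)$ increases, and $a_m\le e^2a_{l+1}$. Abel summation and (5.1) give
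$$|(P_m-A_m)-(P_l-A_l)|\le K\omega a_m\sqrt{m-l}\le K\omega N^{-1/2}e^{A_m/2}\sqrt{A_m-A_l}.\tag{5.2}$$
The same holds with $Q$ in place of $P$. Adding these bounds over stretches on which $A$ increases by about one, we get
$$|P_m-A_m|+|Q_m-A_m|\le K\omega N^{-1/2}e^{A_m/2}\le1,\qquad m\le m_* .\tag{5.3}$$

*Step 2: the terms beyond $m_*$.* For $m>m_*$, (4.5) gives $P_{m-1}\ge m/(2N)$, and (5.3) gives $P_{m-1}\ge\frac23\log N-1$. By (5.1) and (4.5),
$$x_m\le KP_{m-1},\qquad Q_m\le K\Xi m^\eta A_m\le K\omega P_{m-1}^2 .$$
Group the indices according to the integer part $r$ of $P_{m-1}$. The $x_m$ in one group sum to at most $Kr$. Therefore
$$\sum_{m>m_*}x_mw_mQ_m\le K\omega\sum_{r\ge\frac23\log N-2}r^3e^{-r}=O(N^{-3/5}).$$
For $m>m_*$ we also have $x_m+y_m\le K\omega a_mA_{m-1}$ and $a_m\le KA_{m-1}$. Grouping by the integer part of $A_{m-1}$ gives, in the same way,
$$\sum_{m>m_*}(i_m/k)^\beta(x_m+y_m)=O(N^{-3/5}).\tag{5.4}$$

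*Step 3: summation by parts.* For $m\le m_*$, (5.1) and (5.3) show that $a_me^{-P_{m-1}}\le K/N$. By (4.3), both $x_mw_m$ and $x_me^{-P_{m-1}}$ equal
$$e^{-P_{m-1}}-e^{-P_m}+O(a_m/N).$$
Moreover $A_{m_*}+Q_{m_*}\le K\log N$ and $e^{-P_{m_*}}\le KN^{-2/3}$. It follows that
$$\sum_{m\le m_*}x_mw_mQ_m=\sum_{m\le m_*}e^{-P_{m-1}}y_m+O(N^{-3/5}),\qquad \sum_{m\le m_*}e^{-P_{m-1}}x_m=1+O(N^{-3/5}).$$
Together with Step 2, this gives
$$\Psi(\beta)-1=\sum_{m\le m_*}e^{-P_{m-1}}(y_m-x_m)+O(N^{-3/5}).\tag{5.5}$$

*Step 4: removing the data from the weights.* Let $\phi_m:=e^{-P_m}-e^{-A_m}$ and $h:=N^{-1/4}$. Since $a_m\le eN^{-1/3}$, we can cut $\{1,\dots,m_*\}$ into consecutive cells on each of which $A$ increases by an amount in $[h,3h]$.

Consider a cell that starts where $A=u$. By (5.2) and (5.3), on this cell
$$|\phi|\le K\omega N^{-1/2}e^{-u/2},\qquad \operatorname{osc}\phi\le K\omega N^{-1/2}e^{-u/2}h^{1/2},$$
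$$\Big|\sum(y_m-x_m)\Big|\le K\omega N^{-1/2}e^{u/2}h^{1/2},\qquad \sum(x_m+y_m)\le Kh .$$
The last bound uses $\omega N^{-1/6}\le h^{1/2}$. Freezing $\phi$ at the start of the cell, we see that the cell contributes at most
$$K\omega^2N^{-1}h^{1/2}+K\omega N^{-1/2}e^{-u/2}h^{3/2}$$
to $\big|\sum\phi_{m-1}(y_m-x_m)\big|$. The total over all cells is at most
$$K\omega^2N^{-1}h^{-1/2}\log N+K\omega N^{-1/2}h^{1/2}=O(N^{-3/5}).$$
Thus $e^{-P_{m-1}}$ may be replaced by $e^{-A_{m-1}}$ in (5.5).

*Step 5: conclusion.* By (5.1), $0\le e^{-A_{m-1}}-(i_m/k)^\beta\le e/N$. Using also (5.4), we obtain
$$\bar d\,N(\Psi(\beta)-1)=\sum_{m=1}^k\Big(\frac{i_m}k\Big)^{\beta-1}(\xi_m-d_m)+O(N^{2/5})=\int S_{\lceil x\rceil}\,\nu_\beta(dx)+O(N^{2/5}).$$
By (4.5) and Jensen's inequality, the integral is $O(N^{1/2+2\eta})$. Dividing by $\sqrt{\bar d}=1+O(N^{2\eta-1/2})$ therefore changes it by $O(N^{4\eta})$. $\square$

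The second proposition shows that a barrier concentrated near the ends of $[0,T]$ changes the persistence probability by a bounded factor only. Cameron–Martin shifts are a standard tool for persistence exponents; see Aurzada and Dereich (2013). The bound (5.6) below is what makes the estimate uniform in $T$.

**Proposition 5.2.** *Let $f_T(t)=e^{-t/10}+e^{-(T-t)/10}$ and $g_T(s):=\mathbf P(Y>sf_T\text{ on }[0,T])$, so that $g_T(0)=\Pi(T)/2$. There is an absolute constant $K$ such that, for all $T\ge0$ and all real $s$,*
$$\Big|\log\frac{g_T(s)}{g_T(0)}\Big|\le K(|s|+s^2).$$

*Proof.* Let $\mathcal E_T:=\{Y>0\text{ on }[0,T]\}$. By (1.3) and monotonicity, $\mathbf P(\mathcal E_T)\asymp e^{-3T/16}$ for $T\ge0$. We first show that
$$\sup_{T\ge0}\ \sup_{0\le t\le T}\mathbf E[Y(t)\mid\mathcal E_T]<\infty .\tag{5.6}$$
This is clear for $T\le1$. Let $T>1$ and $0\le t,u\le T$.

A Gaussian vector with nonnegative covariances is associated (Pitt, 1982). Thus the expectation of a product of nonnegative increasing functions of it is at least the product of their expectations. By approximation on finite grids, this applies to the three functionals
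$$\mathbb I_{\{Y>0\text{ on }[0,u]\}},\qquad Y(t+u)\,\mathbb I_{\{Y>0\text{ on }[u,u+T]\}},\qquad \mathbb I_{\{Y>0\text{ on }[u+T,2T]\}} .$$
With stationarity, it gives
$$\mathbf E[Y(t)\mid\mathcal E_T]\le\frac{\mathbf P(\mathcal E_{2T})}{\mathbf P(\mathcal E_u)\mathbf P(\mathcal E_T)\mathbf P(\mathcal E_{T-u})}\,\mathbf E[Y(t+u)\mid\mathcal E_{2T}]\le K\,\mathbf E[Y(t+u)\mid\mathcal E_{2T}].$$

Now average over $u\in[0,T]$. The rv $\zeta:=T^{-1}\int_0^TY(t+u)\,du$ is centred Gaussian, with variance $\sigma^2\le2\pi/T$. For $\theta>0$, Jensen's inequality gives
$$\exp\big(\theta\,\mathbf E[\zeta\mid\mathcal E_{2T}]\big)\le e^{\theta^2\sigma^2/2}/\mathbf P(\mathcal E_{2T}).$$
Optimizing in $\theta$ yields $\mathbf E[\zeta\mid\mathcal E_{2T}]\le\{2\sigma^2\log(1/\mathbf P(\mathcal E_{2T}))\}^{1/2}\le K$. This proves (5.6).

Next let $\chi:=2\sum_jf_T(j)Y(j)$, where $j$ runs over the integers in $[0,T]$. The coefficients have a bounded sum. Hence $\operatorname{Var}\chi\le K$ and, by (5.6), $\mathbf E[\chi\mid\mathcal E_T]\le K$. The function $\psi(t):=\operatorname{Cov}(Y(t),\chi)$ satisfies $\psi\ge f_T$ on $[0,T]$, as the term $j=\lfloor t\rfloor$ alone shows. For $s\ge0$, the Cameron–Martin formula and Jensen's inequality give
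$$g_T(s)\ge\mathbf P(Y-s\psi>0\text{ on }[0,T])=\mathbf E\big[\mathbb I_{\mathcal E_T}\,e^{-s\chi-s^2\operatorname{Var}(\chi)/2}\big]\ge g_T(0)\,e^{-K(s+s^2)}.$$

Finally, Gaussian measures on $C[0,T]$ are log-concave (Borell, 1974). The average of a function above $sf_T$ and a function above $-sf_T$ is positive, so $g_T(s)g_T(-s)\le g_T(0)^2$. It follows that $g_T(-s)\le g_T(0)e^{K(s+s^2)}$. The two remaining inequalities hold because $g_T$ is nonincreasing. $\square$
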